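\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\HH{\mathbb{H}}
\def\V{\mathbb{V}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}

\title{Subgame-Perfect Equilibria for Stochastic Games with\\ Setwise Continuous Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper considers discounted stochastic games with finitely many players, Borel state spaces, compact action sets, and bounded costs continuous in actions. It proves that a subgame-perfect equilibrium exists if transition probabilities are setwise continuous in actions. The Mertens--Parthasarathy theorem requires continuity in total variation. The equilibrium uses no public randomization and depends only on the history of states, so the players need not observe actions. It is universally measurable, and it is Borel if the transition probabilities have a common dominating measure. Under a growth condition, action sets may be noncompact, and costs may contain an inf-compact term depending on the player's own action. The proof rests on a new selection theorem for backward recursions with no terminal epoch. An example shows that, under setwise continuity, stationary and Markov equilibria may fail to exist even with public randomization and a dominating measure.
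\\
\textbf{Keywords} stochastic game, subgame-perfect equilibrium, setwise continuity, total discounted cost, selection theorem
\end{abstract}

\section{Introduction}
This paper extends the theory of Markov Decision Processes (MDPs) with setwise continuous transition probabilities to several decision makers. For one decision maker, setwise continuity in actions yields stationary discount-optimal policies with no continuity in states. This was proved in \cite{Sc} for compact action sets. Feinberg and Kasyanov \cite{FK} treat noncompact action sets and costs that are inf-compact in actions, by means of an optimal selection theorem and monotone value iterations. The parallel theory for weakly continuous transition probabilities is given in \cite{FKZ}.

For nonzero-sum games whose data are only measurable in states, the known existence theorems assume more. Setwise continuity suffices for finite horizons, and therefore for approximate equilibria \cite{Ri}. The basic result on exact subgame-perfect equilibria, due to Mertens and Parthasarathy \cite{MP}, assumes that transition probabilities are \emph{norm continuous} in actions, that is, continuous in total variation; see also \cite{MS,So} and the survey \cite{JN18}. Norm continuity and a dominating measure are also assumed in the theorem of Nowak and Raghavan \cite{NR} on stationary equilibria with public signals, and in its extensions \cite{Du,HS17}. Without such signals, stationary equilibria may not exist \cite{LM}. Equilibria that use neither signals nor past actions are known for finite action sets \cite{MP91} and for dominated transition probabilities that are mixtures of finitely many action-independent kernels \cite{JN16}. For general compact action sets, the equilibria in \cite{BD} depend on the previous actions.

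Weak continuity is not an alternative for games, because a weakly continuous game may have no subgame-perfect equilibrium \cite{HRR}. Existence is restored by public randomization \cite{HRR} or by atomless transitions \cite{HS20}. These results assume continuity in states and use past actions. The version in \cite{HS20} for measurable data assumes densities that are continuous in actions, which again implies norm continuity. To the best of our knowledge, it was not known whether the Mertens--Parthasarathy theorem extends to setwise continuous transition probabilities, or whether past actions can be ignored in general even under norm continuity.

Both difficulties come from taking weak limits of continuation costs. If these costs converge weakly, the corresponding one-step games converge for each action profile. Without norm continuity they need not converge uniformly, and their equilibria need not converge to equilibria. In addition, weak limits take values in convex hulls. This is usually repaired by a public signal or by Lyapunov's convexity theorem, which for infinite action sets is applied to each action profile separately. The method of this paper takes no weak limits of continuation costs and no convex hulls. It uses stability of one-step equilibria only under \emph{uniform} perturbations of continuation costs.

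Section~\ref{s2} proves a backward selection theorem (Theorem~\ref{th:sel}). Section~\ref{s3} derives the existence of subgame-perfect equilibria that ignore past actions. Theorem~\ref{th:main} does this under a version of Assumption~${\rm S}^*$ from \cite{FK} and a growth condition, and Corollary~\ref{cor:main} covers discounted games with compact action sets and bounded costs. Section~\ref{s4} shows that the Nowak--Raghavan theorem does not extend to setwise continuous transition probabilities.

\section{Backward Selection Theorem}\label{s2}
In a finite-horizon problem, the value at a history is selected from a set determined by the values at its one-step extensions, starting from the last epoch. This section shows that such a recursion can be solved when there is no last epoch, with no monotonicity, contraction, or convexity assumptions.

A Borel space is a Borel subset of a Polish space. A set-valued map $E$ between Borel spaces is called a \emph{Borel compact map} if its graph is Borel and its values are nonempty and compact. A \emph{selector} for $E$ is a function $f$ with $f(h)\in E(h)$ for all $h.$ We write $E'\subset E$ if $E'(h)\subset E(h)$ for all $h.$ A function with values in $\R\cup\{+\infty\}$ is \emph{inf-compact} if its lower level sets are compact. We use two known facts.
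\begin{itemize}
\item[(AK)] (Arsenin--Kunugui; \cite[Theorem 18.18]{Ke}.) If a Borel subset of a product of two Borel spaces has compact, possibly empty, vertical sections, then its projection on the first factor is Borel, and the set contains the graph of a Borel function defined on this projection.
\item[(OS)] (\cite[Theorem 2.2]{FK}.) Let a set-valued map $A$ between Borel spaces have nonempty values and a Borel graph. If $u$ is Borel on this graph and each $u(x,\cdot)$ is inf-compact on $A(x),$ then $x\mapsto\inf_{a\in A(x)}u(x,a)$ is Borel.
\end{itemize}

Let $\X$ and $\V$ be Borel spaces, and let $d$ be the metric on $\V.$ Put $\HH_t:=\X^{t+1},$ $t=0,1,\ldots,$ and let $\HH$ be the disjoint union of these spaces. For $h\in\HH_t$ and $y\in\X,$ the sequence $h$ followed by $y$ is denoted by $hy\in\HH_{t+1}.$

Let $K:\HH\to2^{\V}$ be a Borel compact map. Suppose that a nonempty set $\Phi(h,w)\subset K(h)$ is given for each $h\in\HH$ and each Borel selector $w$ for $y\mapsto K(hy).$ For a Borel selector $f$ for $K,$ we write $f(h\,\cdot)$ for the function $y\mapsto f(hy)$ and set
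\[
\Phi f(h):=\Phi(h,f(h\,\cdot)).
\]

\begin{theorem}\label{th:sel} {\rm (Backward selection).} Suppose that:
\begin{itemize}
\item[{\rm(i)}] for each $h\in\HH,$ if $w_n\to w$ uniformly on $\X,$ $z_n\in\Phi(h,w_n),$ and $z_n\to z,$ then $z\in\Phi(h,w);$
\item[{\rm(ii)}] for each Borel selector $f$ for $K,$ the map $\Phi f$ has a Borel graph.
\end{itemize}
Then for every probability measure $P$ on $\HH$ there exists a Borel selector $f$ for $K$ such that $f(h)\in\Phi f(h)$ for $P$-almost all $h\in\HH.$
\end{theorem}

The proof uses two lemmas. In them the assumptions of the theorem hold, $P$ is fixed, and ``a.e.'' refers to $P.$ By (i), the sets $\Phi(h,w)$ are closed, so each $\Phi f$ is a Borel compact map.

Call a Borel compact map $E\subset K$ \emph{viable} if, for every Borel selector $f$ for $E,$
\begin{equation}\label{eq:viable}
\Phi f(h)\cap E(h)\ne\emptyset\quad\mbox{for a.e. }h\in\HH.
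\end{equation}
The exceptional set may depend on $f.$ A viable map $E$ is \emph{minimal} if every viable map $E'\subset E$ equals $E$ a.e.

\begin{lemma}\label{lm:min}
A minimal viable map exists.
\end{lemma}
\begin{proof}
The map $K$ is viable. Let $E^0\supset E^1\supset\cdots$ be viable, and let $E(h):=\bigcap_nE^n(h).$ Then $E$ is a Borel compact map. A Borel selector $f$ for $E$ is a selector for every $E^n.$ So, for a.e.\ $h,$ the decreasing compact sets $\Phi f(h)\cap E^n(h)$ are all nonempty, and so is their intersection. Thus $E$ is viable.

Choose a dense sequence $\{z_k\}_{k\ge1}$ in $\V$ and define
\[
\Lambda(E):=\sum_{k\ge1}2^{-k}\int_\HH\min\{1,d(z_k,E(h))\}\,P(dh)\in[0,1].
\]
The integrands are Borel by (OS). If $E'\subset E,$ then $\Lambda(E')\ge\Lambda(E).$ Equality implies $E'=E$ a.e., because a closed set is determined by its truncated distances from the points $z_k.$

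Let $E^0:=K,$ and choose viable maps $E^{n+1}\subset E^n$ with
\[
\Lambda(E^{n+1})\ge\sup\{\Lambda(E'):E'\subset E^n,\ E'\mbox{ is viable}\}-2^{-n}.
\]
Their intersection $E$ is viable. If $E'\subset E$ is viable, then $\Lambda(E')\le\Lambda(E^{n+1})+2^{-n}\le\Lambda(E)+2^{-n}$ for all $n.$ Hence $E'=E$ a.e.
\end{proof}

The next lemma states that, for a minimal map, the values at epoch $t$ can be confined to prescribed balls by confining the values at epoch $t+1$ to suitable balls.

\begin{lemma}\label{lm:ball}
Let $E$ be a minimal viable map, let $g$ be a Borel selector for $E$ on $\HH_t,$ and let $r:\HH_t\to(0,\infty)$ be Borel. Put $O(h):=\{z\in\V:d(z,g(h))<r(h)\}.$ Then there exist a Borel selector $g'$ for $E$ on $\HH_{t+1}$ and a Borel function $\delta:\HH_t\to(0,1]$ with the following property. If $f$ is a Borel selector for $E$ on $\HH_{t+1}$ and
\begin{equation}\label{eq:close}
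d(f(hy),g'(hy))\le\delta(h)\quad\mbox{for all }h\in\HH_t,\ y\in\X,
\end{equation}
then $\Phi f(h)\cap E(h)\subset O(h)$ for a.e.\ $h\in\HH_t.$
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the set of Borel selectors for $E$ on $\HH_{t+1}.$ By (AK), it is nonempty, and each of its members extends to a Borel selector for $E$ on $\HH.$ For $f\in\mathcal F$ let
\[
B(f):=\{h\in\HH_t:\Phi f(h)\cap E(h)\subset O(h)\}.
\]
This set is Borel by (AK), since its complement is the projection of a Borel set with the compact sections $(\Phi f(h)\cap E(h))\setminus O(h).$

Given $f_1,f_2,\ldots\in\mathcal F$ and a Borel partition $D_1,D_2,\ldots$ of $\HH_t,$ we can \emph{paste} these selectors by setting $f(hy):=f_n(hy)$ for $h\in D_n.$ Then $f\in\mathcal F$ and $B(f)\cap D_n=B(f_n)\cap D_n.$ Therefore, if a nonempty class $\mathcal F'\subset\mathcal F$ is closed under pasting, both families
\[
\{B(f):f\in\mathcal F'\}\quad\mbox{and}\quad\{\HH_t\setminus B(f):f\in\mathcal F'\}
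\]
are closed under countable unions. So each of them has a member of maximal measure, and this member contains every other member up to a null set.

Choose $g'\in\mathcal F$ for which $P(B(g'))$ is maximal, and let $D:=\HH_t\setminus B(g').$ We claim that $P(D)=0.$ Define $E'(h):=E(h)\setminus O(h)$ for $h\in D,$ and $E'(h):=E(h)$ for $h\in\HH\setminus D.$ By the definition of $D,$ these sets are nonempty, so $E'$ is a Borel compact map. Let $f$ be a Borel selector for $E',$ and hence for $E.$ By the choice of $g',$ almost every $h\in D$ lies outside $B(f),$ which means that $\Phi f(h)\cap E'(h)\ne\emptyset.$ For a.e.\ $h\notin D$ the same holds by \eqref{eq:viable}. Thus $E'$ is viable, and $E'=E$ a.e. Since $g(h)\in E(h)\setminus E'(h)$ for $h\in D,$ the claim follows.

For $n\ge1,$ let $\mathcal F_n$ consist of all $f\in\mathcal F$ with $d(f,g')\le1/n$ everywhere on $\HH_{t+1}.$ This class contains $g'$ and is closed under pasting. Choose $f_n\in\mathcal F_n$ for which $P(\HH_t\setminus B(f_n))$ is maximal.

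Every $h\in B(g')$ belongs to some $B(f_n).$ Otherwise there are points $z_n\in\Phi f_n(h)$ in the compact set $E(h)\setminus O(h).$ Since $f_n(h\,\cdot)\to g'(h\,\cdot)$ uniformly, condition (i) places a limit point of $\{z_n\}$ in $\Phi g'(h),$ which contradicts $h\in B(g').$

Let $D_n$ be the set of $h\in B(g')$ for which $n$ is the least index with $h\in B(f_n).$ Set $\delta:=1/n$ on $D_n$ and $\delta:=1$ on $D.$ Let $f\in\mathcal F$ satisfy \eqref{eq:close}. Pasting $f$ over $D_n$ with $g'$ elsewhere gives a member of $\mathcal F_n.$ By the choice of $f_n,$ the set $D_n\setminus B(f)$ is contained in $\HH_t\setminus B(f_n)$ up to a null set. Since $D_n\subset B(f_n),$ we obtain $P(D_n\setminus B(f))=0.$ This holds for all $n,$ and $P(D)=0.$ Hence $P(\HH_t\setminus B(f))=0.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sel}]
Let $E$ be a minimal viable map. We show that $E(h)$ is a singleton for a.e.\ $h.$ Then, by \eqref{eq:viable}, every Borel selector for $E$ has the required property.

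Fix $t\ge0,$ $\varepsilon>0,$ and a Borel selector $g_t$ for $E$ on $\HH_t.$ Put $r_t\equiv\varepsilon.$ For $s=t,t+1,\ldots,$ apply Lemma~\ref{lm:ball} to $(g_s,r_s),$ and set $g_{s+1}:=g'$ and $r_{s+1}(hy):=\delta(h).$ Define the Borel compact map
\[
E'(h):=\begin{cases}
E(h),&h\in\HH_s,\ s<t,\\
\{z\in E(h):d(z,g_s(h))\le r_s(h)\},&h\in\HH_s,\ s\ge t.
\end{cases}
\]
Let $f$ be a Borel selector for $E'.$ Since $E$ is viable, the set $\Phi f(h)\cap E(h)$ is nonempty a.e. This set is also contained in $E'(h)$ a.e. Indeed, this is trivial on $\HH_s$ for $s<t,$ and it is the conclusion of Lemma~\ref{lm:ball} for $s\ge t.$ So $E'$ is viable, and $E'=E$ a.e. In particular, the diameter of $E(h)$ is at most $2\varepsilon$ for a.e.\ $h\in\HH_t.$ Since $t$ and $\varepsilon$ are arbitrary, the theorem is proved.
\end{proof}

For time-homogeneous recursions the exceptional set can be removed. Let $x_h$ denote the last state of $h\in\HH.$

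\begin{corollary}\label{cor:sel}
Let $K:\X\to2^\V$ be a Borel compact map, and let $\mu$ be a Borel stochastic kernel on $\X$ given $\X.$ For each $x\in\X$ and each Borel selector $w$ for $K,$ let $\Phi(x,w)$ be a nonempty subset of $K(x).$ Suppose that:
\begin{itemize}
\item[{\rm(a)}] if $w_n\to w$ uniformly, $z_n\in\Phi(x,w_n),$ and $z_n\to z,$ then $z\in\Phi(x,w);$
\item[{\rm(b)}] for every Borel space $\Theta$ and every Borel mapping $(\theta,y)\mapsto w_\theta(y)\in K(y)$ on $\Theta\times\X,$ the set $\{(\theta,x,z):z\in\Phi(x,w_\theta)\}$ is Borel;
\item[{\rm(c)}] $\Phi(x,w)=\Phi(x,w')$ if $w=w'$ $\mu(\cdot|x)$-a.e.
\end{itemize}
Extend $\Phi(x,\cdot)$ to universally measurable selectors by means of {\rm(c)}. Then there exists a universally measurable function $f:\HH\to\V$ such that
\begin{equation}\label{eq:all}
f(h)\in\Phi(x_h,f(h\,\cdot))\subset K(x_h)\quad\mbox{for all }h\in\HH.
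\end{equation}
If $\mu(\cdot|x)=\nu$ does not depend on $x,$ then $f$ can be chosen Borel.
\end{corollary}
\begin{proof}
By (a) and (b), Theorem~\ref{th:sel} applies to the maps $h\mapsto K(x_h)$ and $(h,w)\mapsto\Phi(x_h,w).$ For $h\in\HH,$ let $y_1,y_2,\ldots$ be the successive states of the Markov chain with kernel $\mu$ after the initial state $x_h.$ Let $P_h$ be the mixture of the distributions of $hy_1\ldots y_n$ with weights $2^{-n-1},$ $n\ge0.$ This is a Borel kernel, and
\begin{equation}\label{eq:Ph}
P_h=\tfrac12\delta_h+\tfrac12\int_\X P_{hy}\,\mu(dy|x_h),
\end{equation}
where $\delta_h$ is the Dirac measure. For a selector $F$ for $h\mapsto K(x_h),$ let
\[
S_F:=\{h\in\HH:F(h)\in\Phi(x_h,F(h\,\cdot))\}.
\]
We first construct $F$ such that
\begin{equation}\label{eq:root}
P_x(S_F)=1\quad\mbox{for all }x\in\X=\HH_0.
\end{equation}

Fix a countable algebra generating $\mathcal B(\HH)$ and a countable dense subset of $\V.$ Let $\varphi_1,\varphi_2,\ldots$ be all the functions that take finitely many values from this subset on sets from this algebra. For $\gamma\in\N^\N,$ put $U_\gamma(h):=\lim_n\varphi_{\gamma(n)}(h)$ if this limit exists and belongs to $K(x_h).$ Otherwise let $U_\gamma(h)$ be the value at $x_h$ of a fixed Borel selector for $K.$ The mapping $(\gamma,h)\mapsto U_\gamma(h)$ is Borel. For every probability measure on $\HH,$ every Borel selector for $h\mapsto K(x_h)$ equals some $U_\gamma$ a.e.

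By (b), the set $\{(\gamma,h):h\in S_{U_\gamma}\}$ is Borel. Hence so is $C:=\{(x,\gamma):P_x(S_{U_\gamma})=1\}.$ Given $x,$ apply Theorem~\ref{th:sel} with $P=P_x$ to obtain a selector $f^0,$ and choose $\gamma$ with $U_\gamma=f^0$ $P_x$-a.e. By Fubini's theorem, for $P_x$-almost all $h$ we have $U_\gamma(h\,\cdot)=f^0(h\,\cdot)$ $\mu(\cdot|x_h)$-a.e. So $(x,\gamma)\in C$ by (c). Thus all sections of $C$ are nonempty. By the Jankov--von Neumann theorem \cite[Proposition 7.49]{BS}, $C$ contains the graph of a universally measurable mapping $x\mapsto\gamma_x.$ For $h=(x_0,\ldots,x_t)$ put $F(h):=U_{\gamma_{x_0}}(h).$ Then $F$ and $S_F$ are universally measurable, and \eqref{eq:root} holds.

If $\mu(\cdot|x)=\nu$ for all $x,$ we define $F$ differently. Let $f^0$ be given by Theorem~\ref{th:sel} for $P=\int P_y\,\nu(dy).$ Put $F(x_0,\ldots,x_t):=f^0(x_1,\ldots,x_t)$ for $t\ge1.$ On $\HH_0$ let $F$ be a Borel selector for $x\mapsto\Phi(x,f^0|_{\HH_0}),$ which exists by (a), (b), and (AK). Then $F$ and $S_F$ are Borel, and \eqref{eq:root} holds.

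Now let $G:=\{h:P_h(S_F)=1\}.$ By \eqref{eq:Ph} and \eqref{eq:root}, $\HH_0\subset G\subset S_F.$ By \eqref{eq:Ph}, if $h\in G,$ then $hy\in G$ for $\mu(\cdot|x_h)$-almost all $y.$ Define $\psi:\HH\to G$ by $\psi(x):=x$ on $\HH_0$ and
\[
\psi(hy):=\begin{cases}\psi(h)y,&\mbox{if }\psi(h)y\in G,\\ y,&\mbox{otherwise.}\end{cases}
\]
In other words, the history is restarted whenever it leaves $G.$ The mapping $\psi$ preserves the last state.

Set $f:=F\circ\psi.$ Integration with respect to Borel kernels and composition preserve universal measurability \cite[Propositions 7.44 and 7.46]{BS}. So $G,$ $\psi,$ and $f$ are universally measurable, and they are Borel if $F$ and $S_F$ are. For every $h,$ we have $f(hy)=F(\psi(h)y)$ for $\mu(\cdot|x_h)$-almost all $y.$ Therefore,
\[
f(h)=F(\psi(h))\in\Phi(x_h,F(\psi(h)\,\cdot))=\Phi(x_h,f(h\,\cdot)).\qedhere
\]
\end{proof}

The use of set-valued maps of continuation values goes back to \cite{APS,MP}. There one looks for a self-generating map: every point of $E(h)$ must be produced by some selector. Passing this property to a decreasing limit is the step that needs weak limits of selectors. Viability reverses the quantifiers: every selector must produce some point of $E(h).$ It passes to decreasing limits for free. Proving that a minimal object is a single point is a familiar scheme in metric fixed point theory \cite{Ki}. For two-valued functions, with no measurability requirements, the solvability of recursions on trees appears in the study of semantic paradoxes \cite{RRM}.

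\section{Stochastic Games with Setwise Continuous Transition Probabilities}\label{s3}

A stochastic game with players $i=1,\ldots,N$ has a Borel state space $\X$ and Borel action spaces $\A_i.$ At a state $x,$ player $i$ has a nonempty set $A_i(x)\subset\A_i$ of feasible actions. We write $A(x):=\prod_iA_i(x),$ and $(b,a_{-i})$ is the profile $a$ with the $i$th action replaced by $b.$ The graphs of the maps $A_i$ are Borel. The one-step costs $c_i(x,a)\in[0,+\infty]$ and the transition probability $q(\cdot|x,a)$ are Borel on the graph ${\rm Gr}(A)$ of $A.$ Player $i$ has a discount factor $\alpha_i\in[0,1].$

At each epoch $t=0,1,\ldots$ the players observe the history $(x_0,a_0,\ldots,x_t)$ and choose their actions simultaneously and independently. If $a_t\in A(x_t)$ is the chosen profile, player $i$ pays $c_i(x_t,a_t),$ and $x_{t+1}$ has the distribution $q(\cdot|x_t,a_t).$

A \emph{policy} of player $i$ is a sequence of universally measurable stochastic kernels on $\A_i$ given the histories, concentrated on $A_i(x_t).$ It is \emph{Borel} if these kernels are Borel, and \emph{nonrandomized} if their values are Dirac measures. We call it \emph{action-free} if the kernels depend only on $(x_0,\ldots,x_t).$ An initial state $x$ and a profile of policies $\pi=(\pi_1,\ldots,\pi_N)$ define a probability measure on trajectories \cite[Proposition 7.45]{BS} and the expected total costs
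\[
v_i^\pi(x):=\E_x^\pi\sum_{t=0}^\infty\alpha_i^tc_i(x_t,a_t).
\]
The profile $\pi$ is a \emph{Nash equilibrium} for $x$ if $v_i^\pi(x)\le v_i^{(\pi_i',\pi_{-i})}(x)$ for every $i$ and every policy $\pi_i'.$ It is a \emph{subgame-perfect equilibrium} if its continuation after every finite history is a Nash equilibrium for the last state of that history. Deviations are not required to be action-free.

\medskip
\noindent\textbf{Assumption ${\rm S}^*_N$.}
\begin{itemize}
\item[(i)] $c_i(x,a)=k_i(x,a_i)+g_i(x,a),$ where $k_i$ and $g_i$ are nonnegative Borel functions. For each $x\in\X,$ the function $k_i(x,\cdot)$ is inf-compact on $A_i(x),$ and $g_i(x,\cdot)$ is finite and continuous on $A(x).$
\item[(ii)] For each $x\in\X$ and each bounded Borel function $u,$ the function $a\mapsto\int_\X u(y)q(dy|x,a)$ is continuous on $A(x).$
\end{itemize}
For $N=1$ and $g_1=0$ this is Assumption~${\rm S}^*$ from \cite{FK}. The terms $k_i$ may be discontinuous; for example, they may include setup costs. The next assumption controls the growth of costs.

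\medskip
\noindent\textbf{Assumption M.} There is a Borel function $M:\X\to[0,\infty)$ such that, with
\[
A_i^M(x):=\{b\in A_i(x):k_i(x,b)\le M(x)\},\qquad A^M(x):=\prod_iA_i^M(x),
\]
the following conditions hold for all $x\in\X$ and $i=1,\ldots,N$:
\begin{itemize}
\item[(i)] the function $a\mapsto\int_\X M(y)q(dy|x,a)$ is finite and continuous on $A^M(x);$
\item[(ii)] there is $b\in A_i^M(x)$ such that $c_i(x,b,a_{-i})+\alpha_i\int_\X M(y)q(dy|x,b,a_{-i})\le M(x)$ for all $a\in A^M(x);$
\item[(iii)] $\liminf_{t\to\infty}\alpha_i^t\,\E_x^\pi M(x_t)=0$ for every profile $\pi$ with $v_i^\pi(x)<+\infty.$
\end{itemize}

Suppose that $\alpha:=\max_i\alpha_i<1.$ If there is a constant $C$ such that, at each state, each player has an action costing at most $C$ whatever the others do, then Assumption~M holds with $M\equiv C/(1-\alpha).$ For unbounded $M,$ condition (iii) holds if $M(x)\le C(1+c_i(x,a))$ on ${\rm Gr}(A),$ because the terms of a convergent series tend to zero.

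\begin{theorem}\label{th:main}
Let Assumptions ${\rm S}^*_N$ and {\rm M} hold. Then there exists an action-free subgame-perfect equilibrium $\pi,$ and $v_i^\pi\le M$ for all $i.$ Moreover:
\begin{itemize}
\item[{\rm(i)}] if there is a probability measure $\nu$ with $q(\cdot|x,a)\ll\nu$ for all $(x,a)\in{\rm Gr}(A),$ then $\pi$ can be chosen Borel;
\item[{\rm(ii)}] if at each state at most one player has more than one feasible action, then $\pi$ can be chosen nonrandomized, and also Borel under the condition in {\rm(i)}.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Let all $\alpha_i<1,$ let the sets $A_i(x)$ be compact, let the costs be bounded and continuous in $a\in A(x),$ and let $q(\cdot|x,a)$ be setwise continuous in $a\in A(x)$ for each $x\in\X.$ Then there exists an action-free subgame-perfect equilibrium, and statements {\rm(i)} and {\rm(ii)} of Theorem~\ref{th:main} hold.
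\end{corollary}
\begin{proof}
Take $k_i=0,$ $g_i=c_i,$ and the constant function $M$ described above. Bounded costs of either sign become nonnegative after adding a constant, which does not change equilibria.
\end{proof}

To prove Theorem~\ref{th:main}, we apply Corollary~\ref{cor:sel} to equilibria of one-step games. Let $\PP(\A_i)$ be the Borel space of probability measures on $\A_i$ with the topology of weak convergence. Put
\[
\Sigma(x):=\Big\{\sigma\in\prod_i\PP(\A_i):\sigma_i(A_i^M(x))=1\mbox{ for all }i\Big\},\qquad
K(x):=[0,M(x)]^N\times\Sigma(x).
\]
The sets $A_i^M(x)$ are nonempty and compact, and the maps $A_i^M$ have Borel graphs. So $K$ is a Borel compact map into $\V:=\R^N\times\prod_i\PP(\A_i),$ which we equip with the sum of the metrics on the factors.

For a Borel selector $w$ for $K,$ let $w_1,\ldots,w_N$ be its real coordinates; its other coordinates are not used. For $b\in A_i^M(x)$ and $\sigma\in\Sigma(x)$ define
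\[
\eta_i^w(x,b,\sigma):=\int\Big[c_i(x,b,a_{-i})+\alpha_i\int_\X w_i(y)q(dy|x,b,a_{-i})\Big]\sigma_{-i}(da_{-i}),
\]
where $\sigma_{-i}$ is the product of the measures $\sigma_j,$ $j\ne i.$ Let $\Phi(x,w)$ be the set of all $(z,\sigma)\in\R^N\times\Sigma(x)$ such that
\begin{equation}\label{eq:onestep}
z_i=\int\eta_i^w(x,b,\sigma)\sigma_i(db)=\min_{b\in A_i^M(x)}\eta_i^w(x,b,\sigma),\qquad i=1,\ldots,N.
\end{equation}

\begin{lemma}\label{lm:game}
Under Assumptions ${\rm S}^*_N$ and {\rm M}, the sets $\Phi(x,w)$ are nonempty subsets of $K(x),$ and conditions {\rm(a)--(c)} of Corollary~\ref{cor:sel} hold for a kernel $\mu$ such that $q(\cdot|x,a)\ll\mu(\cdot|x)$ for all $a\in A^M(x).$ Under the condition in Theorem~\ref{th:main}{\rm(i)}, one can take $\mu(\cdot|x)=\nu.$
\end{lemma}
\begin{proof}
Fix $x$ and $w.$ By setwise continuity and monotone convergence, the integral of a nonnegative Borel function with respect to $q(\cdot|x,a)$ is lower semi-continuous (l.s.c.) in $a.$ This applies to $w_i$ and to $M-w_i.$ By Assumption~M(i), the sum of these two integrals is finite and continuous on $A^M(x).$ Hence each of them is continuous there. It follows that
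\[
\eta_i^w(x,b,\sigma)=k_i(x,b)+\zeta_i(b,\sigma),
\]
where $\zeta_i$ is continuous on the compact set $A_i^M(x)\times\Sigma(x),$ and $k_i(x,\cdot)$ is bounded and l.s.c.\ on $A_i^M(x).$ Therefore the minimum in \eqref{eq:onestep}, which we denote by $m_i^w(\sigma),$ is attained. It is continuous in $\sigma,$ because
\[
|m_i^w(\sigma)-m_i^w(\sigma')|\le\max_{b\in A_i^M(x)}|\zeta_i(b,\sigma)-\zeta_i(b,\sigma')|.
\]
The function $\ell_i^w(\tau,\sigma):=\int\eta_i^w(x,b,\sigma)\tau_i(db)$ is l.s.c.\ on $\Sigma(x)\times\Sigma(x),$ affine in $\tau,$ and not smaller than $m_i^w(\sigma).$

Thus the map
\[
\sigma\mapsto\{\tau\in\Sigma(x):\ell_i^w(\tau,\sigma)\le m_i^w(\sigma)\mbox{ for all }i\}
\]
has nonempty convex values and a closed graph on the compact convex set $\Sigma(x).$ By the Kakutani--Fan--Glicksberg theorem \cite{Gl}, it has a fixed point. So $\Phi(x,w)\ne\emptyset.$ Assumption~M(ii) gives $0\le m_i^w\le M(x),$ and hence $\Phi(x,w)\subset K(x).$

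Let us verify (a). Replacing $w$ with $w'$ changes $m_i^w$ and $\ell_i^w$ by at most $\sup_y|w_i(y)-w_i'(y)|.$ Let $w^n\to w$ uniformly, and let points $(z^n,\sigma^n)\in\Phi(x,w^n)$ converge to $(z,\sigma).$ Then
\[
z_i=\lim_nm_i^{w^n}(\sigma^n)=m_i^w(\sigma)\le\ell_i^w(\sigma,\sigma)\le\liminf_n\ell_i^{w^n}(\sigma^n,\sigma^n)=z_i.
\]
So $(z,\sigma)\in\Phi(x,w).$

Let us verify (b). Integration with respect to a Borel kernel preserves Borel measurability. So $\eta_i^{w_\theta}(x,b,\sigma)$ is Borel in $(\theta,x,b,\sigma),$ and the integral in \eqref{eq:onestep} is Borel on the Borel set $\{(\theta,x,\sigma):\sigma\in\Sigma(x)\}.$ The minimum in \eqref{eq:onestep} is Borel on this set by (OS). Thus \eqref{eq:onestep} defines a Borel set.

Let us verify (c). There are Borel selectors $a^1,a^2,\ldots$ for $A^M$ whose values at each $x$ are dense in $A^M(x).$ To obtain them, apply (AK) to the intersections of $A^M(x)$ with the closed balls having rational radii and centers in a countable dense set, and use a fixed Borel selector where an intersection is empty. Let
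\[
\mu(\cdot|x):=\sum_{n\ge1}2^{-n}q(\cdot|x,a^n(x)).
\]
If $\mu(B|x)=0,$ then the continuous function $q(B|x,\cdot)$ vanishes on a dense subset of $A^M(x),$ and hence on $A^M(x).$ So $q(\cdot|x,a)\ll\mu(\cdot|x)$ for $a\in A^M(x).$ Condition (c) holds for every kernel with this property, including $\mu(\cdot|x)=\nu$ in the dominated case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lm:game} and Corollary~\ref{cor:sel}, there is a universally measurable function $h\mapsto(z(h),\sigma(h))$ satisfying \eqref{eq:all}. Let $\pi$ be the action-free profile in which player $i$ uses the distribution $\sigma_i(h)$ when the history of states is $h.$ For every $h\in\HH$ and every $b\in A_i(x_h),$
\begin{equation}\label{eq:dev}
z_i(h)\le\int\Big[c_i(x_h,b,a_{-i})+\alpha_i\int_\X z_i(hy)q(dy|x_h,b,a_{-i})\Big]\sigma_{-i}(h)(da_{-i}).
\end{equation}
For $b\in A_i^M(x_h)$ this follows from \eqref{eq:onestep}. For other $b,$ the right-hand side is at least $k_i(x_h,b)>M(x_h)\ge z_i(h).$ By \eqref{eq:onestep}, inequality \eqref{eq:dev} becomes an equality after integration with respect to $\sigma_i(h).$

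Fix a finite history whose states form the sequence $h,$ and put $x:=x_h.$ Let $\hat\pi$ be the continuation of $\pi$ after this history, and let $\pi':=(\pi_i',\hat\pi_{-i}),$ where $\pi_i'$ is any policy of player $i.$ Iterating \eqref{eq:dev}, we obtain
\begin{equation}\label{eq:iter}
z_i(h)\le\E_x^{\pi'}\Big[\sum_{t=0}^{T-1}\alpha_i^tc_i(x_t,a_t)+\alpha_i^Tz_i(hx_1\ldots x_T)\Big],\qquad T=1,2,\ldots,
\end{equation}
with equality for $\pi'=\hat\pi.$ Since $z_i\ge0,$ the equality gives $v_i^{\hat\pi}(x)\le z_i(h)\le M(x).$ If $v_i^{\pi'}(x)<+\infty,$ then \eqref{eq:iter}, the bound $z_i(hx_1\ldots x_T)\le M(x_T),$ and Assumption~M(iii) give $z_i(h)\le v_i^{\pi'}(x).$ So $v_i^{\hat\pi}(x)\le v_i^{\pi'}(x)$ in all cases, and $\pi$ is a subgame-perfect equilibrium.

Statement (i) follows from the last sentences of Lemma~\ref{lm:game} and Corollary~\ref{cor:sel}. To prove (ii), replace $\Sigma(x)$ in the definitions of $K$ and $\Phi$ by its compact subset consisting of profiles of Dirac measures. The set $\Phi(x,w)$ remains nonempty, because the only player with a choice minimizes an l.s.c.\ function on a compact set. Convexity of $\Sigma(x)$ was used only to prove nonemptiness, so the remaining arguments are unchanged.
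\end{proof}

An action-free profile can be implemented when the players observe only the states and their own actions. Hiding the other actions only reduces the set of deviations. So Theorem~\ref{th:main} also provides perfect public equilibria for games with unobserved actions, with no public randomization.

We note two limitations. First, without a dominating measure, the policies in Theorem~\ref{th:main} are universally measurable, whereas \cite{MP} gives Borel policies under norm continuity. We do not know whether a Borel action-free subgame-perfect equilibrium always exists. Second, for $N=1,$ \cite[Theorem 3.1]{FK} does not need Assumption~M and gives a stationary policy. The next section shows that stationarity is lost for $N=2.$

\section{An Example Showing that Stationary Correlated Equilibria May Not Exist}\label{s4}
Suppose that at each epoch $t,$ before acting, the players observe a public signal $\xi_t.$ The signal is uniformly distributed on $[0,1],$ it is independent of the past and of $x_t,$ and it does not enter costs or transition probabilities. A policy is \emph{Markov with public signals} if its decision at epoch $t$ depends only on $(t,x_t,\xi_t).$ For discounted games with compact action sets, bounded costs continuous in actions, and dominated norm continuous transition probabilities, Nowak and Raghavan \cite{NR} proved that there is an equilibrium of this form that does not depend on $t.$ It is called a stationary correlated equilibrium. In the example below, norm continuity is weakened to setwise continuity at a single state.

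We use the Rademacher functions $\rho_n(y):=(-1)^{\lfloor2^ny\rfloor},$ $y\in[0,1),$ $n\ge1,$ a customary source of counterexamples to weak limit arguments; see, e.g., \cite{JN18}. They are orthonormal and have zero integrals. For $b\in(0,1]$ let
\[
\lambda_n(b):=\max\{0,1-|n-1/b|\},\qquad R(b,y):=\sum_{n\ge1}\lambda_n(b)\rho_n(y),
\]
and put $R(0,y):=0.$ At most two of the numbers $\lambda_n(b)$ are nonzero, and their sum is $1.$ So $|R|\le1,$ and $R(\cdot,y)$ is continuous on $(0,1].$ It is convenient to specify rewards $r_i.$ The costs are $c_i:=1-r_i.$

\begin{example}\label{exa}{\rm
There are two players, $\alpha_1=\alpha_2=\frac12,$ and $\X:=[0,1)\cup\{o,\partial\}.$ The state $\partial$ is absorbing, has a single action profile, and gives zero rewards.

At the state $o,$ only player 1 has a choice. This player selects $a\in\{0\}\cup\{\pm1/n:n\ge1\}.$ The rewards are $r_1:=|a|/10$ and $r_2:=|a|.$ The next state belongs to $[0,1).$ Its density is $1\pm\rho_n/2$ if $a=\pm1/n,$ and it is $1$ if $a=0.$

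At a state $y\in[0,1),$ only player 2 has a choice. This player selects $(b,s)\in[0,1]\times[-1,1].$ The rewards are
\[
r_1:=s,\qquad r_2:=-b^2-b\,(s-R(b,y))^2.
\]
The next state is $o$ with probability $(1+b)/2,$ and it is $\partial$ otherwise.}
\end{example}

\begin{proposition}\label{prop}
The game in Example~\ref{exa} satisfies the assumptions of Corollary~\ref{cor:main}, its transition probabilities are dominated, and it has a nonrandomized Borel action-free subgame-perfect equilibrium. No profile of Markov policies with public signals is a Nash equilibrium for the initial state $o.$
\end{proposition}
\begin{proof}
The action sets are compact, and the rewards are bounded and continuous in actions. Continuity at $b=0$ follows from $|r_2|\le5b.$ By Bessel's inequality, $\int u\rho_n\,dy\to0$ for every bounded Borel function $u,$ so $q(\cdot|o,a)$ is setwise continuous. At the other states $q$ is norm continuous. It is dominated by the average of the Lebesgue measure and the Dirac measures at $o$ and $\partial.$ Corollary~\ref{cor:main} gives the first statement.

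Suppose that a profile of Markov policies with public signals is a Nash equilibrium for $o.$ Under any policies, $x_{2k}=o$ with probability at least $2^{-k},$ and the density of $x_{2k+1}$ on $[0,1)$ is at least $2^{-k-1}.$ So neither player can gain by a deviation starting at $o$ at epoch $2k,$ or on a set of positive Lebesgue measure at epoch $2k+1.$

Let $\kappa_k$ and $\theta_k$ be the expected discounted rewards of players 1 and 2 from epoch $2k$ on, given $x_{2k}=o.$ Let $u_k(y)$ be the expected discounted reward of player 1 from epoch $2k+1$ on, given $x_{2k+1}=y.$ These quantities are discounted to their starting epochs and computed before the current signal is observed. They do not depend on the past, because the policies are Markov. Since $r_2\le1$ at even epochs and $r_2\le0$ at odd epochs,
\begin{equation}\label{eq:bound}
\theta_k\le4/3,\qquad k=0,1,\ldots.
\end{equation}

At epoch $2k,$ the advantage to player 1 of the action $\pm1/n$ over the action $0$ is
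\begin{equation}\label{eq:gain}
\frac1{10n}\pm\frac14\int_0^1u_k(y)\rho_n(y)\,dy.
\end{equation}
It is positive for at least one sign. So the action $a$ of player 1 is nonzero almost surely. By choosing $b=0$ at all later epochs, player 2 secures at least $\E[\,|a|\mid x_{2k}=o]>0.$ Therefore $\theta_k>0$ for all $k.$

At epoch $2k+1,$ for almost all $y$ and almost all signals, player 2 maximizes
\[
-b^2-b\,(s-R(b,y))^2+\frac{1+b}{4}\,\theta_{k+1}.
\]
The unique maximizer is $b=b_k:=\theta_{k+1}/8\in(0,1/6]$ and $s=R(b_k,y).$ The maximum equals $\theta_{k+1}/4+\theta_{k+1}^2/64.$ Hence
\[
u_k(y)=R(b_k,y)+\frac{1+b_k}{4}\,\kappa_{k+1}\quad\mbox{for almost all }y,
\]
and the integral in \eqref{eq:gain} equals $\lambda_n(b_k).$

Since $\lambda_n(b_k)\ge1/2$ for some $n,$ the advantage \eqref{eq:gain} is at least $1/8$ for some action. It is at most $1/10$ if $\lambda_n(b_k)=0.$ So, almost surely, player 1 chooses $a=\pm1/n$ with $\lambda_n(b_k)>0.$ Then $n>1/b_k-1,$ and
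\[
|a|<\frac{b_k}{1-b_k}\le\frac65\,b_k=\frac3{20}\,\theta_{k+1}.
\]
Using \eqref{eq:bound}, we obtain
\[
\theta_k\le\frac3{20}\,\theta_{k+1}+\frac12\Big(\frac{\theta_{k+1}}4+\frac{\theta_{k+1}^2}{64}\Big)\le\Big(\frac3{20}+\frac18+\frac1{96}\Big)\theta_{k+1}<\frac12\,\theta_{k+1}.
\]
Thus $\theta_k\ge2^k\theta_0\to\infty,$ which contradicts \eqref{eq:bound}.
\end{proof}

\end{document}
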